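# Which Symmetries Remove the Blind Spots of High-Dimensional Tests?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock and Preinerstorfer (2019) showed that in high dimensions every test can be improved by the power enhancement principle. They noted that optimality might survive within a class of invariant tests. We determine exactly when it does, for every sequence of groups permuting the coordinates of a Gaussian mean. One test detects everything that any invariant test detects, given an arbitrarily small fraction of extra data, if and only if the number of coordinates fixed by a random symmetry has a bounded exponential moment. This holds if and only if the design is nested. Otherwise every test needs at least $\sqrt2$ times as many observations as some invariant competitor. For two-way tables and networks with $m$ units the factor diverges, and its exact order is $m^{1/3}(\log m)^{-2/3}$. The classification carries over to regular models of slowly growing dimension.

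## 1 Introduction

The power enhancement principle of Fan, Liao and Yao (2015) adds to a given test a component of vanishing size that detects alternatives the test misses. Kock and Preinerstorfer (2019), henceforth KP, proved that such a component always exists when the dimension diverges. The component they construct singles out one direction of the parameter space.

In applications the labels of assets, pupils or trading partners are usually arbitrary. A test that depends on them is then not a serious competitor. KP point out that their theorem leaves room for optimality among invariant tests. This suggests two questions:

- For which symmetries is there one test that detects whatever any invariant test detects?
- If there is no such test, how much more data does the best test need?

We answer the first question for all permutation groups. Define the *price* of a sequence of groups as the infimum of the factors by which the sample size must be multiplied for one test to match all invariant enhancement components. Theorem 5.1 shows that the price is either $1$ or at least $\sqrt2$. It characterizes the first case by a moment condition on fixed points, and also by the structure of the design. If competitors may treat a single coordinate as special, the price is either $1$ or infinite.

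Sufficiency comes from an explicit test (Theorem 5.3). Most of the work lies in necessity. Using the classification of finite simple groups, we locate one of three configurations inside every non-nested design and build blind spots from each.

We answer the second question for the two most common non-nested designs, square two-way tables and networks (Theorem 5.4).

### 1.1 Three readings of a table

We first describe the phenomenon informally. Suppose an $m\times m$ table $\theta$ is observed in standard Gaussian noise.

If all labels matter, each alternative with $\|\theta\|\to\infty$ is detected by some test. A single test for all of them needs $\|\theta\|^2\gg m$. The loss in sample size is of order $m$.

Suppose next that rows and columns may be relabelled, as in a panel. Place random signs on a $v\times v$ subtable. The resulting $\theta$ has at most $m^{2v}$ relabellings, and the invariant test that scans them succeeds once $\|\theta\|^2\ge 20v\log m$. A test that must work for all sign patterns needs $\|\theta\|^2$ of order $\min(v^{3/2}\sqrt{\log m},m)$. The largest ratio of these quantities is of order $m^{1/3}(\log m)^{-2/3}$.

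Finally, suppose the rows are clusters whose members may be relabelled separately. Now the same $\theta$ has far more relabellings, and the scan loses its advantage. The price drops to $1$.

Fixed points distinguish the last two cases. A random relabelling of the clustered design fixes approximately a compound Poisson number of cells, and all exponential moments are finite. In the panel the number is approximately a product of two Poisson variables, which has no exponential moment.

### 1.2 Related literature

The closest work is Kock and Preinerstorfer (2023), who pose the problem of dominating a given class of tests and solve it for tests based on $p$-norms. Kock and Preinerstorfer (2024) extend this to many moment equalities, and Pinelis (2010) compares the efficiencies of such tests. Higher criticism adapts over sparse mixtures (Donoho and Jin, 2004; Cai and Wu, 2014). These results concern particular families of tests or alternatives under the full symmetric group.

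Lockhart (2016) uses orbit-averaged likelihood ratios to show that invariant tests can be powerless against contiguous alternatives. Butucea and Ingster (2013) and Knight and Chhor (2026) find minimax rates for detecting a submatrix. Our benchmark instead ranges over all invariant tests and all alternatives.

Our lower bounds use the second moment method of Ingster and Suslina (2003). Mixing over nearly orthogonal scales, as in Proposition 4.1 and Lemma 7.4, goes back to work on adaptive testing, such as Spokoiny (1996). The idea that a subexponential number of symmetric statistics permits universal procedures appears in Acharya et al. (2017).

Gaps in the growth of orbit counts of infinite permutation groups are studied by Braunfeld (2022) and Bodor (2024). Our nested groups resemble their hereditarily cellular structures, but we do not use their results.

## 2 Framework

For each $n$, let $\Omega_n$ be a set of $d(n)$ coordinates and let $G_n$ be a group of permutations of $\Omega_n$. We observe $X\sim N(\theta,I)$ in $\mathbb R^{\Omega_n}$ and test
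$$H_0:\theta=0\quad\text{against}\quad H_1:\theta\ne0 .$$
The growth of $d(n)$ is unrestricted. We regard $X$ as the normalized sum of $n$ Gaussian observations, so multiplying the sample size by $C$ replaces $\theta$ by $\sqrt C\theta$. Any known, nonsingular, $G_n$-invariant covariance matrix $\Sigma$ is also covered, because $\Sigma^{-1/2}$ commutes with $G_n$.

A test $\nu$ is *invariant* if $\nu(gx)=\nu(x)$ for all $g\in G_n$. We write $\mathbb E_\theta$ for expectation under $\theta$, and $\mathbb E_g$ for the uniform average over a group. The number of coordinates fixed by $g$ is $\operatorname{fix}(g)$. The *rank* of a group is its number of orbits on ordered pairs of coordinates.

The wreath product $H\wr\mathrm{Sym}(b)$ acts on $b$ blocks. It permutes the blocks and applies a separate element of $H$ to each. A tilde denotes an independent copy of a random object. We often suppress the index $n$.

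## 3 Asymptotic enhanceability under invariance

**Definition 3.1.** A sequence $\theta_n$ is *invariantly detectable* if there are invariant tests $\nu_n$ with $\mathbb E_0\nu_n\to0$ and $\mathbb E_{\theta_n}\nu_n\to1$.

For $C\ge1$, a sequence of tests $\psi_n$ is *$C$-unenhanceable* if $\limsup_n\mathbb E_0\psi_n<1$ and
$$\mathbb E_{\sqrt C\theta_n}\psi_n\to1\quad\text{for every invariantly detectable }\theta_n .$$
The *price* $C^*\in[1,\infty]$ of $(G_n)$ is the infimum of the $C$ for which such tests exist. We also use the definition with a sequence $C_n$ in place of $C$.

The tests $\psi_n$ need not be invariant. For trivial groups and $C=1$, we recover unenhanceability in the sense of KP; see their Remark 3.2.

**Remark 3.1.** For $0<s\le1$, let $\mathsf T_s\nu(x)=\mathbb E\,\nu(sx+\sqrt{1-s^2}Z)$, where $Z\sim N(0,I)$. This operator preserves invariance, and
$$\mathbb E_\theta\mathsf T_s\nu=\mathbb E_{s\theta}\nu.\tag{3.1}$$
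Hence detectability survives scaling up, and a $C$-unenhanceable test is $C'$-unenhanceable for all $C'>C$.

**Remark 3.2.** The price is unchanged if competitors need only have asymptotic size below one. To see this, let $\varphi_n$ be such invariant tests with $\varepsilon_n=1-\mathbb E_{\theta_n}\varphi_n\to0$, and fix $s<1$. Put
$$\nu_n=\mathbf 1\{\mathsf T_s(1-\varphi_n)\le\sqrt{\varepsilon_n}\}.$$
By Markov's inequality, $\nu_n$ is consistent against $\theta_n/s$. Reverse hypercontractivity (Borell, 1982) states that $\mathbb E_0[f\,\mathsf T_sh]\ge\|f\|_{1-s}\|h\|_{1-s}$ for $f,h\ge0$. It gives
$$\sqrt{\varepsilon_n}\ge\big[\mathbb E_0\nu_n\cdot\mathbb E_0(1-\varphi_n)\big]^{1/(1-s)},$$
so $\mathbb E_0\nu_n\to0$.

## 4 Main question

Invariance alone never overturns the theorem of KP, because the enhancement component can be chosen invariant under all permutations.

**Proposition 4.1.** *If $d(n)$ is unbounded, no sequence of tests is $1$-unenhanceable, whatever the permutation groups $G_n$.*

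This does not say how serious the blind spots are. A blind spot that disappears with one percent more data matters little. We therefore ask:

*For which groups is there a test whose blind spots, relative to all invariant tests, disappear after an arbitrarily small relative increase in sample size?*

## 5 Unenhanceability and the structure of the design

If a partition $\mathcal P$ refines a partition $\mathcal Q$, we call the cells of $\mathcal P$ inside a cell of $\mathcal Q$ its *children*.

**Definition 5.1.** A permutation group $G$ is *$K$-nested* if it has at most $K$ orbits and each orbit has the following structure. There are successively coarser $G$-invariant partitions $\mathcal P_0,\dots,\mathcal P_s$, with $s\le K$, running from the singletons to the whole orbit. Each level $i\ge1$ is of one of two kinds:

- *Bounded:* every cell of $\mathcal P_i$ has at most $K$ children in $\mathcal P_{i-1}$.
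- *Exchangeable:* $G$ induces every even permutation of $\mathcal P_{i-1}$ that moves only the children of one cell of $\mathcal P_i$.

A sequence of groups is *nested* if all its members are $K$-nested for a common $K$.

### 5.1 Examples

The full symmetric groups are nested. So are the symmetry groups of balanced multilevel designs of bounded depth, such as pupils within classes within schools. One may add a bounded number of labelled strata, or a bounded number of labelled measurements per unit.

The following are not nested:

- two-way tables with both sides growing;
- networks, where $\mathrm{Sym}(m)$ acts on the $\binom m2$ edges and $m\to\infty$;
- cyclic shifts of a series of growing length.

### 5.2 The classification

**Theorem 5.1.** *For any sequence of permutation groups $G_n$, the following are equivalent.*

1. *The price satisfies $C^*<\sqrt2$.*
2. *For every $\alpha\in(0,1)$, there is a sequence of invariant tests of size at most $\alpha$ that is $C$-unenhanceable for all $C>1$.*
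3. *$\sup_n\mathbb E_g\,e^{t\operatorname{fix}(g)}<\infty$ for some $t>0$.*
4. *$\sup_n\mathbb E_g\,e^{t\operatorname{fix}(g)}<\infty$ for every $t>0$.*
5. *The sequence $(G_n)$ is nested.*
6. *For every choice of $x_n\in\Omega_n$, the stabilizers of $x_n$ in $G_n$ have finite price.*

*If these conditions hold, the stabilizers in 6 have price $1$.*

In a nested design one can therefore stop enhancing. With any fixed fraction of extra data, the test in Part 2 is consistent wherever some invariant test of asymptotic size below one is consistent.

In any other design, fix $C<\sqrt2$ and any sequence of tests. The proof gives an invariantly detectable alternative against which these tests, using $C$ times the data, have power at most their size plus $o(1)$ along a subsequence. In familiar examples no constant factor suffices.

**Corollary 5.2.** *The price is infinite in each of the following cases.*

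1. *The ranks of the $G_n$ are unbounded, as for cyclic shifts.*
2. *$G_n$ permutes the rows and columns of a table whose sides both diverge.*
3. *$G_n$ is primitive, is neither alternating nor symmetric on $\Omega_n$, and $d(n)\to\infty$.*

### 5.3 The test

The construction applies to any compact group $G$ of orthogonal $d\times d$ matrices. For $\rho\in(0,1)$, define
$$W_\rho(x)=(1-\rho^2)^{-d/2}\,\mathbb E_g\exp\Big(\frac{\rho\,x'gx-\rho^2\|x\|^2}{1-\rho^2}\Big),\qquad M_G(\rho)=\mathbb E_g\det(I-\rho g)^{-1}.$$
By Molien's formula, the coefficient of $\rho^k$ in $M_G(\rho)$ is the dimension of the space of invariant homogeneous polynomials of degree $k$.

**Theorem 5.3.** *The invariant test $\psi=\mathbf 1\{W_\rho\ge M_G(\rho)/\alpha\}$ has size at most $\alpha$. If $\nu$ is an invariant test of size at most $\alpha/(4M_G(\rho))$, then*
$$1-\mathbb E_{\sqrt C\theta}\psi\le2\,(1-\mathbb E_\theta\nu)\qquad\text{for all }\theta\text{ and all }C\ge1/\rho .$$
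*Consequently, Part 2 of Theorem 5.1 holds whenever $\sup_nM_{G_n}(\rho)<\infty$ for every $\rho<1$.*

For example, the invariant polynomials of a matrix $X$ under left and right orthogonal transformations are generated by the traces $\operatorname{tr}(XX')^j$. Thus $M_G(\rho)\le\prod_{j\ge1}(1-\rho^{2j})^{-1}$, and the class of all tests based on singular values has price $1$.

### 5.4 Tables and networks

**Theorem 5.4.** *Consider $m\times m$ tables under row and column permutations, or networks on $m$ vertices under vertex permutations. Let $m\to\infty$ and put*
$$C_m^\circ=m^{1/3}(\log m)^{-2/3}.$$
*If $C_m/C_m^\circ\to0$, no sequence of tests is $C_m$-unenhanceable. If $C_m/C_m^\circ\to\infty$, then for every $\alpha\in(0,1)$ there is a $C_m$-unenhanceable sequence of size at most $\alpha$.*

The upper bound is attained by a Bonferroni combination of chi-square tests.

### 5.5 Regular models

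For each $d$, let $\{P_{d,\vartheta}:\vartheta\in\Theta_d\}$ satisfy Assumption 1 of KP, where $\Theta_d\subseteq\mathbb R^d$ contains a neighbourhood of $0$. That is, observations are i.i.d., the model is $\mathbb L_2$-differentiable at $0$ with nonsingular information, and uniformly consistent tests exist against each set $\{\|\vartheta\|\ge\varepsilon\}$.

Suppose $G_d\le\mathrm{Sym}(d)$ acts measurably on the sample space and carries $P_{d,\vartheta}$ to $P_{d,g\vartheta}$. In Definition 3.1, let $\nu_n$ use $n$ observations and let $\psi_n$ use $\lceil Cn\rceil$ observations from the same distribution.

**Theorem 5.5.** *There is a nondecreasing unbounded sequence $p(n)$ with the following property. Whenever $d(n)\to\infty$ and $d(n)\le p(n)$, the groups $G_{d(n)}$ have the same price in these models as in the Gaussian model.*

## 6 Conclusion

Whether blind spots force a choice among invariant tests depends on the design. In nested designs, one test matches the consistency of all of them at an arbitrarily small cost in data. Under every other permutation symmetry the cost is bounded away from zero, and for tables and networks it grows polynomially.

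Several questions remain open. We do not know whether $\sqrt2$ is the best constant in Theorem 5.1, or which finite prices above $1$ occur. For general compact groups we have only the sufficient condition of Theorem 5.3. We have also not studied how to compute $W_\rho$ efficiently.

## 7 Appendix

### 7.1 Proof of Theorem 5.3

Multiplying $W_\rho(x)$ by the standard normal density gives
$$\mathbb E_g\,[2\pi(1-\rho^2)]^{-d/2}\exp\Big(-\frac{\|(I-\rho g)x\|^2}{2(1-\rho^2)}\Big).$$
Hence $\mathbb E_0W_\rho=M_G(\rho)$, and Markov's inequality bounds the size.

Let $k_x$ be the density of $N(\sqrt\rho\,x,(1-\rho)I)$ with respect to $N(0,I)$. A Gaussian integral gives Mehler's kernel:
$$\mathbb E_0[k_xk_y]=(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\,x'y-\rho^2\|x\|^2-\rho^2\|y\|^2}{2(1-\rho^2)}\Big).$$
Therefore $\bar k_x=\mathbb E_gk_{gx}$ satisfies $\mathbb E_0\bar k_x^2=W_\rho(x)$. For invariant $\nu$, the Cauchy–Schwarz inequality yields
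$$\big(\mathsf T_{\sqrt\rho}\,\nu(x)\big)^2=\big(\mathbb E_0[\nu\bar k_x]\big)^2\le\mathbb E_0\nu\cdot W_\rho(x).$$
Thus $\psi$ rejects whenever $\mathsf T_{\sqrt\rho}\,\nu\ge1/2$. By (3.1) and Markov's inequality, this event fails under $\theta/\sqrt\rho$ with probability at most $2(1-\mathbb E_\theta\nu)$. For $C>1/\rho$, apply this to $\mathsf T_s\nu$ with $s=(C\rho)^{-1/2}$.

For the last assertion, take the union over $j\ge1$ of the rejection regions with $\rho=j/(j+1)$ and level $2^{-j}\alpha$. ∎

### 7.2 Nested groups

**Lemma 7.1.** *For every $K$ and $\rho<1$, the quantity $M_G(\rho)$ is bounded over all $K$-nested groups.*

*Proof.* For a permutation $\sigma$, put
$$f(z,\sigma)=\det(I-z\sigma)^{-1}=\prod_{\text{cycles }c}(1-z^{|c|})^{-1}.\tag{7.1}$$
Fix an orbit, and let $F_i(g)$ be $f(\rho,\cdot)$ evaluated at the action of $g$ on $\mathcal P_i$. By Hölder's inequality it suffices to bound $\mathbb E_gF_0^K$.

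We show that for every integer $q\ge1$ there is an integer $q'$, depending only on $(q,K,\rho)$, such that $\mathbb E_gF_{i-1}^q\le\mathbb E_gF_i^{q'}$. This suffices, since $F_s=(1-\rho)^{-1}$ and $s\le K$.

At a bounded level, each cycle on $\mathcal P_i$ lifts to at most $K$ cycles, none of them shorter. Hence $F_{i-1}\le F_i^K$.

Consider an exchangeable level with $m$ children per cell. By Molien's formula, the average of $f(z,\sigma)^q$ over $\mathrm{Sym}(m)$ is the generating function for orbits of monomials in an $m\times q$ array of variables. Such an orbit is a multiset of nonzero vectors in $\mathbb N_0^q$. The average is therefore at most
$$R_q(z)=\prod_{a\in\mathbb N_0^q\setminus\{0\}}(1-z^{a_1+\dots+a_q})^{-1}<\infty .$$
Now $f\ge1$, and $R_q$ is convex with $R_q(0)=1$. For $z\le\rho$, the average of $f^q$ over either coset of $\mathrm{Alt}(m)$ is thus at most
$$1+2(R_q(z)-1)\le(1-z)^{-q'},\qquad q'=\lceil2R_q(\rho)/\rho\rceil .$$

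Fix $g$, and let $u$ apply independent uniform even permutations to the children of every cell. Consider a cycle of $g$ on $\mathcal P_i$ of length $l$. The cycles of $ug$ above it contribute $f(\rho^l,\sigma)$ to $F_{i-1}(ug)$, where $\sigma$ is $(ug)^l$ restricted to the children of one cell in the cycle. These permutations $\sigma$ are independent across cycles, and each is uniform on a coset of $\mathrm{Alt}(m)$. Hence $\mathbb E_uF_{i-1}(ug)^q\le F_i(g)^{q'}$. Averaging over $g$ completes the proof. ∎

### 7.3 Groups that are not nested

Let $\mathcal P$ refine $\mathcal Q$, both being invariant partitions of an orbit of $G$. Let $B$ be the set of children of one cell of $\mathcal Q$. We call the group $H$ induced on $B$ by the stabilizer of that cell a *section* of $G$. After a suitable labelling, $G$ acts on $\mathcal P$ as a subgroup of $H\wr\mathrm{Sym}(b)$, where $b=|\mathcal Q|$.

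We use three published facts. The first two rest on the classification of finite simple groups.

- **(F1)** Every finite simple group $T$ is generated by two elements (Aschbacher and Guralnick, 1984). Hence $|\mathrm{Aut}\,T|\le|T|^2$.
- **(F2)** A nonabelian simple group with a proper subgroup of index at most $p$ is alternating, is one of four Mathieu groups, or has order below $p^{1+\log_2p}$. This follows from Theorem 1.1 of Maróti (2002), applied to the action on the cosets of a maximal subgroup.
- **(F3)** For large $m$, a proper subgroup of $\mathrm{Alt}(m)$ of index below $\binom m3$ lies between the pointwise and setwise stabilizers of a set of one or two points. Its index is $m$, $\binom m2$ or $m(m-1)$ (Dixon and Mortimer, 1996, Theorem 5.2A).

**Lemma 7.2.** *There is an absolute constant $K_0$ such that the following holds. If $G$ has rank $r$ and is not $K$-nested, where $K\ge\max(2r,K_0)$, then $G$ has a section $(H,B)$ of one of these types:*

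- *(a) $|B|>K$ and $\log|H|\le|B|^{0.45}$.*
- *(b) $B$ is an $m\times m'$ table with $\sqrt K\le m\le m'$. The group $H$ acts by row and column permutations, possibly combined with transposition if $m=m'$.*
- *(c) $B$ is the edge set of a complete graph on $m\ge\sqrt K$ vertices, and $H$ acts by vertex permutations.*

*Proof.* Suppose there is no such section. We construct the chain of Definition 5.1 on each orbit, starting from the singletons.

Let $\mathcal P$ be the current partition, and suppose it has more than one cell. Choose a minimal normal subgroup $N$ of the group induced on $\mathcal P$. It is a product of isomorphic simple groups. Its orbits have a common size $p\ge2$ and form an invariant partition. If $p\le K$, use them as a bounded level.

Suppose $p>K$. Let $B$ be an $N$-orbit, $H$ the corresponding section, and $\bar N\trianglelefteq H$ the image of $N$. The centralizer of a transitive group of degree $p$ has order at most $p$. Therefore
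$$|H|\le p\,|\mathrm{Aut}\,\bar N|.$$
If $\bar N$ is abelian, it has order $p$, and $|H|\le p^{1+\log_2p}$. This is type (a). Hence $\bar N\cong T^s$ with $T$ nonabelian simple.

*Step 1: $T$ is a large alternating group.* Choose a minimal set of simple factors $T_1,\dots,T_u$ whose product is transitive. Each orbit of $T_1\cdots T_i$ consists of some number $a_i$ of orbits of $T_1\cdots T_{i-1}$, which $T_i$ permutes transitively. Minimality gives $a_i>1$. Thus
$$p=a_1\cdots a_u,\tag{7.2}$$
and each $a_i$ is the index of a proper subgroup of $T$.

The other factors centralize a transitive group, so $|T|^{s-u}\le p$. Hence $s\le2\log_2p$, and (F1) gives
$$\log|H|\le\log p+\log s!+2s\log|T|.$$
Since type (a) is excluded and $K_0$ is large, $\log|T|\ge p^{0.44}$. In particular $s=u$. By (F2), $T\cong\mathrm{Alt}(m)$. From $m\log m\ge p^{0.44}$ we obtain $p\le m^{2.3}$.

*Step 2: the action is the natural one.* By (7.2) and (F3), there are three cases.

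- $u=2$ and $p=m^2$. Each factor has $m$ orbits of size $m$. Every $T_1$-orbit meets every $T_2$-orbit by transitivity, and does so exactly once by counting. These orbits are the rows and columns of a table. Since $H$ permutes $\{T_1,T_2\}$, this is type (b).
- $u=1$ and $p\in\{\binom m2,m(m-1)\}$. By (F3), the stabilizer of each element of $B$ determines an unordered pair in $\{1,\dots,m\}$. This map is equivariant under $H\to\mathrm{Aut}\,\mathrm{Alt}(m)=\mathrm{Sym}(m)$. Its fibres, together with their translates under $G$, give a section of type (c).
- $u=1$ and $p=m$.

Only the last case is not excluded. Thus $N$ acts as $\mathrm{Alt}(p)$ on each of its orbits.

*Step 3: two new levels.* Exactly one simple factor of $N$ moves any given $N$-orbit. The supports of the factors therefore form an invariant partition. Each support is a union of the same number $l$ of $N$-orbits.

Call two elements of $\mathcal P$ equivalent if their stabilizers in $N$ coincide. This relation is invariant. By (F3), each class lies in one support and meets each of its $l$ orbits exactly once. A support is thus an $l\times p$ table, whose rows and columns are permuted by its stabilizer. As type (b) is excluded, $l\le K$.

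Use the classes as a bounded level. Use the supports as the next level, which is exchangeable.

Each round adds at most two levels and strictly enlarges an invariant equivalence relation. Such a relation is a union of orbits on pairs, so there are at most $r$ rounds. There are also at most $r$ orbits. Hence $G$ is $K$-nested, a contradiction. ∎

### 7.4 Constructing blind spots

An *obstruction at $C$* is a sequence of random pairs $(\nu,\theta)$, defined along a subsequence, such that every realization of $\nu$ is an invariant test and
$$\mathbb E\big[\mathbb E_0\nu+1-\mathbb E_\theta\nu\big]\to0,\qquad\limsup\mathbb E\exp(C\theta'\tilde\theta)\le1 .$$

**Lemma 7.3.** *An obstruction at $C$ excludes $C$-unenhanceable tests. This also holds when $C$ depends on $n$.*

*Proof.* The quantity $\mathbb E\exp(C\theta'\tilde\theta)$ is the null second moment of the likelihood ratio of the mixture of $N(\sqrt C\theta,I)$. The mixture therefore approaches the null in total variation. For any tests $\psi_n$, the average of $\mathbb E_{\sqrt C\theta}\psi_n$ is $\mathbb E_0\psi_n+o(1)$.

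On an event of probability $1-o(1)$, both errors of $\nu$ are $o(1)$. Choose a realization in this event with $\mathbb E_{\sqrt C\theta}\psi_n\le\mathbb E_0\psi_n+o(1)$. Outside the subsequence, take $\theta_n=(n,\dots,n)'$. The resulting sequence is invariantly detectable. ∎

An obstruction for a group is also one for its subgroups. Obstructions lift from the action on an invariant partition of an orbit as well: embed $\theta$ isometrically as a vector constant on cells, and apply $\nu$ to the normalized cell sums.

*Proof of Proposition 4.1.* It suffices to treat $\mathrm{Sym}(d)$ with $d\to\infty$. Fix $R\ge1$ and $J=\lceil e^{2R}\rceil$. For $j\le J$, set $a_j=jR$, and define $q_j>0$ by $dq_j^2(e^{a_j^2}-1)=R$.

Draw $j$ uniformly. Given $j$, let the coordinates independently equal $a_j$ with probability $q_j$, and $0$ otherwise. Then
$$\mathbb Ee^{\theta'\tilde\theta}\le J^{-2}\sum_{j,l}\exp\big(dq_jq_l(e^{a_ja_l}-1)\big)\le e^R/J+\exp(2Re^{-R^2/2}).$$

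The invariant statistic $q_j\sum_i(e^{a_jX_i-a_j^2/2}-1)$ has null mean $0$ and null variance $R$. Under the $j$-th mixture its mean is $R$. Its variance there is at most $R+dq_j^3e^{3a_j^2}$, which tends to $R$ as $d\to\infty$. Thresholding at $R/2$ gives errors $O(1/R)$. Letting $R\to\infty$ slowly yields an obstruction at $1$. ∎

**Lemma 7.4.** *If the ranks are unbounded, the price is infinite.*

*Proof.* Decompose $\mathbb R^\Omega$ into orthogonal irreducible invariant subspaces $V_1,\dots,V_J$, of dimensions $D_j$. The rank is the dimension of the space of matrices commuting with $G$. By Schur's lemma over the reals, this is at most $4J^2$. Hence $J\to\infty$ along a subsequence.

Put $R=(\log J)^{1/4}$ and draw $j$ uniformly. Give $\theta\in V_j$ independent symmetric coordinates $\pm R^{1/2}D_j^{-1/4}$ in an orthonormal basis. For every fixed $C$,
$$\mathbb Ee^{C\theta'\tilde\theta}\le1+J^{-1}e^{C^2R^2/2}\to1 .$$
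Write $P_V$ for the orthogonal projection onto $V$. By Chebyshev's inequality, the invariant test $\mathbf 1\{\|P_{V_j}X\|^2>D_j+R\sqrt{D_j}/2\}$ has errors $O(1/R)$. ∎

The three types of section share one feature: they contain many nearly orthogonal subspaces, each with few images. For subspaces of dimension $D$, define the overlap
$$\omega(U,\tilde U)=D^{-1}\operatorname{tr}(P_UP_{\tilde U})\in[0,1].$$

**Lemma 7.5.** *Consider a sequence of sections $(H,B)$ of one type in Lemma 7.2, with $K\to\infty$. There are numbers $\ell,L,D$ with $1\le\ell=o(L)$ and $L\le D$, and a random $D$-dimensional subspace $U\subseteq\mathbb R^B$, such that $U$ has at most $e^\ell$ images under $H$ and*
$$\mathbb Ee^{L\omega(U,\tilde U)}\to1 .$$

*Proof. Type (a).* Put $p=|B|$, $\ell=p^{0.45}$ and $L=D=\lfloor p^{0.48}\rfloor$. Take $D$ disjoint sets of $\lfloor p/D\rfloor$ coordinates. Let $U$ be spanned by one uniformly chosen coordinate from each. Then $L\omega$ is binomial, and
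$$\mathbb Ee^{L\omega}\le\exp(2D/\lfloor p/D\rfloor)\to1.$$

*A construction for types (b) and (c).* Put $k=\lfloor m^{1/6}\rfloor$, $w=k^2$, $L=kw/4$ and $\ell=\log(2m^w)$. Then $\ell=o(L)$.

Let $P$ project onto the column space of a $w\times k$ standard Gaussian matrix $Z$. Rotational invariance gives $\mathbb E[ZZ'\mid P]=wP$. For $0\preceq\Gamma\preceq I$ and $0\le t\le w/4$, Jensen's inequality therefore gives
$$\mathbb Ee^{t\operatorname{tr}(\Gamma P)}\le\det(I-2t\Gamma/w)^{-k/2}\le\exp(2tk\operatorname{tr}\Gamma/w).\tag{7.3}$$

Take $w$ disjoint subsets of $\{1,\dots,m\}$, each of size $\lfloor m/w\rfloor$, and choose one point uniformly from each. Call the chosen set $A$. Place the range of $P$ on these coordinates to obtain a subspace $E\subseteq\mathbb R^m$.

For two independent copies, let $\Delta$ be the diagonal $w\times w$ matrix indicating which choices agree. Then $\operatorname{tr}(P_EP_{\tilde E})=\operatorname{tr}(\Delta P\Delta\tilde P)$. Apply (7.3) to $\tilde P$ with $t=w/4$, and then to $P$ with $t=k/2$. This gives
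$$\mathbb E\exp\big(\tfrac w4\operatorname{tr}(P_EP_{\tilde E})\big)\le\mathbb Ee^{\operatorname{tr}\Delta}\le\exp(2w/\lfloor m/w\rfloor)\to1.\tag{7.4}$$

*Type (b).* Take $U=E\otimes\mathbb R^{m'}$, so that $D=km'$. An image of $U$ is determined by the images of the $w$ chosen rows and by whether the table is transposed. There are thus at most $e^\ell$ images. Moreover $L\omega=\frac w4\operatorname{tr}(P_EP_{\tilde E})$, so (7.4) applies.

*Type (c).* Let $U$ consist of the vectors supported on edges between $A$ and its complement such that $(\theta_{ij})_{i\in A}\in E$ for every $j\notin A$. Then $D=k(m-w)$, and $U$ has at most $m^w$ images.

Decompose $P_U$ over $j\notin A$. Each $j\notin A\cup\tilde A$ contributes $\operatorname{tr}(P_EP_{\tilde E})$ to $\operatorname{tr}(P_UP_{\tilde U})$. Each of the at most $w$ other vertices contributes at most $k$. Hence
$$L\omega\le\tfrac w4\operatorname{tr}(P_EP_{\tilde E})+Lw/(m-w).$$
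The last term vanishes, and (7.4) applies again. ∎

A section may be repeated in so many blocks that a signal in a single block is lost. The next lemma handles any number of repetitions and is the source of the constant $\sqrt2$.

**Lemma 7.6.** *Let $H$ be as in Lemma 7.5, and let $b=b_n$ be arbitrary. Then $H\wr\mathrm{Sym}(b)$ has an obstruction at every $C<\sqrt2$. If $b=1$, it has one at every $C$.*

*Proof.* We shall choose $R$ with $\ell=o(R)$ and $R=o(L)$. Put $\tau=\sqrt{2R/D}$, so that $\tau\to0$.

A *signal on $U$* is a vector $\xi\sim N(0,\tau P_U)$. Under such a signal, the data $x$ in a block satisfy $\|P_Ux\|^2\sim(1+\tau)\chi^2_D$. For independent signals on given subspaces $U$ and $\tilde U$,
$$\mathbb Ee^{C\xi'\tilde\xi}=\det(I-C^2\tau^2P_UP_{\tilde U}P_U)^{-1/2}\le\exp\Big(\frac{C^2R\,\omega(U,\tilde U)}{1-C^2\tau^2}\Big).\tag{7.5}$$
For fixed $a>0$, the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives
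$$\mathbb P\big(\chi^2_D>D(1+a\tau)\big)=\exp\big(-a^2R/2+o(R)\big).\tag{7.6}$$
Along a subsequence, one of the following two cases holds.

*Case 1: $\log b=o(L)$.* Choose $R$ so that also $\log b=o(R)$. Draw $U$ and put a signal on it in the first block. By (7.5) and Lemma 7.5, the second moment condition holds for every $C$.

Reject if $\|P_{hU}x\|^2>D(1+\tau/2)$ for some block $x$ and some $h\in H$. This test is invariant. Its size is at most $be^{\ell-R/8+o(R)}\to0$. Its average power tends to one because $D\tau^2\to\infty$.

*Case 2: $L=O(\log b)$.* Now $R=o(\log b)$. Choose $\eta\in(0,1)$ with $C^2<2(1-\eta)$, and put
$$J=\lceil e^{(1-\eta)R}\rceil,\qquad q=(R\sqrt b)^{-1}.$$
Draw independent copies $U_1,\dots,U_J$ of $U$. Condition on the event $\mathcal S$ that
$$\omega(U_j,U_l)\le\tfrac18\quad(j\ne l),\qquad\sum_j\mathbb E_{\tilde U}\,e^{L\omega(U_j,\tilde U)}\le JR .$$
Markov's inequality gives $\mathbb P(\mathcal S^c)\le2J^2e^{-L/8}+2/R\to0$.

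Each block is independently *active* with probability $q$. An active block receives a signal on a uniformly chosen $U_j$.

*Detection.* Flag a block $x$ if
$$\max_{j\le J,\;h\in H}\|P_{hU_j}x\|^2>D(1+2\tau).$$
Thresholding at twice the signal level is familiar from sparse mixture detection (Donoho and Jin, 2004). Let $p_0$ and $p_1$ be the probabilities of flagging an inactive and an active block, given the subspaces. By (7.6), uniformly in the subspaces,
$$p_0\le e^{-(1+\eta)R+o(R)},\qquad p_1\ge e^{-R/2+o(R)}.$$
The number of flags is an invariant binomial statistic. Its mean is $bp_0$ under the null and $bp_0+\mu$ under the mixture, where $\mu=bq(p_1-p_0)$. We have
$$\mu\ge\sqrt b\,e^{-R/2+o(R)}\to\infty,\qquad\frac{\mu^2}{bp_0}\ge e^{\eta R+o(R)}\to\infty .$$
By Chebyshev's inequality, thresholding at $bp_0+\mu/2$ has vanishing errors.

*Second moment.* For large $n$, the bound (7.5) is at most $J^{2\omega}$. Given two families $(U_j)$ and $(\tilde U_l)$, independence across blocks bounds $\mathbb Ee^{C\theta'\tilde\theta}$ by
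$$\exp\Big(R^{-2}\sum_{l=1}^Jf(\tilde U_l)\Big),\qquad f(V)=J^{-2}\sum_{j=1}^JJ^{2\omega(U_j,V)}.$$

Fix $(U_j)\in\mathcal S$. Suppose $s$ indices satisfy $\omega(U_j,V)>1/2$. Applying Cauchy–Schwarz to the sum of their projections gives $s/2\le(s+s^2/8)^{1/2}$. Hence $s\le8$. The other indices contribute at most $1$ in total, so $f\le9$.

For an unconditioned $\tilde U$, the definition of $\mathcal S$ also gives $\mathbb Ef(\tilde U)\le R/J$, because $2\log J\le L$. Remove the conditioning on the second family and use $e^x\le1+2x$ on $[0,1]$. Then
$$\mathbb Ee^{C\theta'\tilde\theta}\le\mathbb P(\mathcal S)^{-1}\Big(1+\frac2{RJ}\Big)^J\to1 .\qquad∎$$

### 7.5 Proofs of Theorem 5.1 and Corollary 5.2

Suppose Part 5 holds. Lemma 7.1 and Theorem 5.3 give Part 2, and hence Part 1. By (7.1),
$$M_G(\rho)\ge\mathbb E_g(1-\rho)^{-\operatorname{fix}(g)},$$
which gives Parts 4 and 3.

Suppose Part 5 fails. We show that Parts 1, 3 and 6 fail. By Burnside's lemma, $\mathbb E_g\operatorname{fix}(g)^k$ is the number of orbits on $k$-tuples. If the ranks are unbounded, Part 3 therefore fails. Parts 1 and 6 then fail by Lemma 7.4.

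If the ranks are bounded, Lemma 7.2 yields a subsequence of sections $(H,B)$ of one type, with $K\to\infty$. Lemmas 7.6 and 7.3 show that Part 1 fails. The stabilizer of a coordinate lying in a cell of $B$ acts on $B$ as a subgroup of $H$. Lemma 7.6 with $b=1$ thus shows that Part 6 fails.

A section has no more orbits on $k$-tuples than $G$ has. To refute Part 3, it therefore suffices to show that the average of $e^{t\operatorname{fix}}$ over $H$ diverges for each $t>0$.

For type (a), the identity alone contributes $e^{t|B|}/|H|\to\infty$.

For types (b) and (c), enlarge $H$ to the full table or network group. This can only decrease the moments. For each fixed $j$, a random element then fixes at least $\binom j2$ coordinates with limiting probability at least $e^{-2}/(2\,j!^2)$. This follows from the Poisson limit for the number of fixed rows, columns or vertices. Since $e^{t\binom j2}/j!^2\to\infty$, Part 3 fails.

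Thus Parts 1–5 are equivalent, and Part 6 implies them.

Finally, let $G_x$ be the stabilizer of $x$, and let $\operatorname{fix}_O$ count fixed points in the orbit $O$ of $x$. Summing over the conjugate stabilizers gives
$$\mathbb E_{g\in G_x}e^{t\operatorname{fix}(g)}=\mathbb E_{g\in G}\big[\operatorname{fix}_O(g)\,e^{t\operatorname{fix}(g)}\big]\le\mathbb E_{g\in G}\,e^{(t+1)\operatorname{fix}(g)}.$$
So Part 4 passes to stabilizers, which then have price $1$. This proves Theorem 5.1.

Part 1 of Corollary 5.2 is Lemma 7.4. Part 2 is Lemma 7.6 with $b=1$. In Part 3 the groups are not nested, and every section with $|B|>1$ has $b=1$. Apply Lemma 7.4 if the ranks are unbounded, and Lemmas 7.2 and 7.6 otherwise. ∎

### 7.6 Proof of Theorem 5.4

Put $\lambda=\log m$ and $v=\lceil m^{2/3}\lambda^{-1/3}\rceil$. Then
$$(C_m^\circ)^2\sim v/\lambda,\qquad m/C_m^\circ\sim v\lambda,\qquad j_0:=v^2/m\sim C_m^\circ .$$

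#### Step 1: The lower bound

Let $C_m=o(C_m^\circ)$. Choose a random $v\times v$ subtable, or the edges among $v$ random vertices. Give these coordinates independent symmetric values $\pm\mu$, scaled so that $\|\theta\|^2=20v\lambda$.

The orbit of $\theta$ has at most $m^{2v}$ elements. The invariant test
$$\mathbf 1\{\max_g\,(g\theta)'X>\|\theta\|^2/2\}$$
therefore has size at most $e^{-v\lambda/2}$, and its power tends to one.

Let $Y$ be the size of the intersection of two independent random $v$-subsets of $\{1,\dots,m\}$. Averaging over the signs gives
$$\mathbb Ee^{C_m\theta'\tilde\theta}\le\mathbb Ee^{tY^2},\qquad t=C_m^2\mu^4/2=o(\lambda/v).$$
For tables, this also uses $Y\tilde Y\le(Y^2+\tilde Y^2)/2$ and Cauchy–Schwarz.

Since $tj_0^2\to0$, the event $Y<e^3j_0$ contributes at most $1+o(1)$. For $e^3j_0\le j\le v$, use $\mathbb P(Y\ge j)\le(ej_0/j)^j$. The function $j^{-1}\log(j/(ej_0))$ decreases on this range and is asymptotic to $\lambda/(3v)$ at $j=v$. Hence, for large $m$,
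$$e^{tj^2}\,\mathbb P(Y=j)\le(ej_0/j)^{j/2}\le e^{-j}.$$
These terms have a vanishing sum, and Lemma 7.3 applies.

#### Step 2: The test for tables

Let $C_m/C_m^\circ\to\infty$. For a $D$-dimensional subspace $V$ and $x\ge1$, consider the test that rejects if
$$\|P_VX\|^2>D+2\sqrt{Dx}+2x .$$
Its size is at most $e^{-x}$ (Laurent and Massart, 2000, Lemma 1). By Chebyshev's inequality, its power tends to one whenever $\|P_V\theta\|^2/(\sqrt{Dx}+x)\to\infty$.

Let $\psi_m$ reject if any such test rejects, for the following subspaces:

- the whole space, the constants, the span of the row indicators, and the span of the column indicators, each with $x=x_0$;
- the coordinates of each row or column, and the line spanned by each row or column indicator, each with $x=x_0+\lambda$;
- the coordinates of each $a\times a$ subtable, with $x=x_0+3a\lambda$.

For a sufficiently large constant $x_0$, the size is at most $\alpha$.

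Suppose $\psi_m$ is not consistent against $\sqrt{C_m}\theta$. Along a subsequence, $C_m\|P_V\theta\|^2=O(\sqrt{Dx}+x)$ uniformly over these subspaces. For some $\varepsilon\to0$, we obtain:

1. $\|\theta\|^2=o(v\lambda)=O(m^{0.7})$.
2. Every row and column has squared norm $O(m^{0.2})$.
3. Every $a\times a$ subtable has squared norm at most $\varepsilon a\lambda$. For $a\le v$ this follows from the subtable tests, and for $a>v$ from item 1.
4. The constant component of $\theta$ has norm $o(1)$. The vectors of row sums and of column sums, divided by $\sqrt m$, have squared norm $O(m^{0.2})$ and supremum norm $o(1)$.

#### Step 3: These bounds exclude invariant detection

Define $\mathcal E(\theta)=\mathbb E_ge^{\theta'g\theta}$. This is the squared $L_2$ norm of the likelihood ratio after projection onto the invariant functions. Every invariant test therefore satisfies
$$|\mathbb E_\theta\nu-\mathbb E_0\nu|^2\le\mathcal E(\theta)-1 .$$
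It remains to show that $\mathcal E(\theta)\to1$.

The projection interpretation shows that passing to a subgroup can only increase $\mathcal E$. Together with Jensen's inequality and Cauchy–Schwarz, it also gives, for convex combinations,
$$\mathcal E\Big(\sum_ic_i\theta_i\Big)\le\max_i\mathcal E(\theta_i).\tag{7.7}$$

Carlen, Lieb and Loss (2006) proved that the permanent of an $m\times m$ matrix is at most $m!\,m^{-m/2}$ times the product of the Euclidean norms of its rows. Apply this to $(e^{a_{ij}})$, where the matrix $a$ has zero row sums. Using $e^y\le1+y+y^2e^{|y|}/2$, we obtain, for a uniform permutation $\sigma$,
$$\mathbb E\exp\Big(\sum_ia_{i\sigma(i)}\Big)\le\exp\big(e^{2\max|a_{ij}|}\,\|a\|_F^2/m\big).\tag{7.8}$$

Let $Q$ be the $m\times m$ centering matrix. Split $\theta$ into its constant component, its centered row effects, its centered column effects, and $Q\theta Q$. By item 4 and (7.8), $\mathcal E\to1$ for any bounded multiple of each of the first three components. By (7.7), it suffices to prove that items 1–3 imply
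$$\mathcal E(c\,Q\theta Q)\to1\quad\text{for bounded }c.\tag{7.9}$$

By item 3, every square subtable has a row and a column whose squared norms within that subtable are at most $\varepsilon\lambda$. Remove such a row and column repeatedly. This splits $\theta=\theta^r+\theta^c$ into parts with disjoint supports. All rows of $\theta^r$ and all columns of $\theta^c$ have squared norm at most $\varepsilon\lambda$.

By (7.7) and symmetry, it is enough to consider $\Theta=2c\,Q\theta^rQ$. Its rows have squared norm $o(\lambda)$. The matrix $\Sigma=\Theta'\Theta$ has trace $O(m^{0.7})$ and diagonal entries $O(m^{0.2})$.

Condition on the column permutation $\Pi$ and apply (7.8) to $a=\Theta\Pi\Theta'$. This gives
$$\mathcal E(\Theta)\le\mathbb E_\Pi\exp\big(m^{-1+o(1)}\operatorname{tr}(\Sigma\Pi\Sigma\Pi')\big).$$

We now use the sign-rounding argument of Nesterov (1998). Let $Z\sim N(0,\Sigma)$ and set $u=Q\,(\Sigma_{jj}^{1/2}\operatorname{sign}Z_j)_j$. Gaussian signs have correlation $\frac2\pi$ times the arcsine of the original correlation. The power series of the arcsine, the Schur product theorem and $\Sigma=Q\Sigma Q$ give $\Sigma\preceq\frac\pi2\mathbb Euu'$.

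Every realization of $u$ is centered and satisfies $\|u\|^2=O(m^{0.7})$ and $\|u\|_\infty^2=O(m^{0.2})$. Jensen's inequality yields
$$\mathcal E(\Theta)\le\max_{u,\tilde u}\mathbb E_\Pi\exp\big(m^{-1+o(1)}(u'\Pi\tilde u)^2\big).$$
Since $|u'\Pi\tilde u|=O(m^{0.7})$, the exponent is at most $\delta_mm^{-1/4}|u'\Pi\tilde u|$, where $\delta_m\to0$. A second application of (7.8) gives
$$\mathbb E_\Pi\exp(\pm m^{-1/4}u'\Pi\tilde u)\le\exp\big(O(m^{-0.1})\big).$$
Thus $\mathcal E(\Theta)\le3^{\delta_m}\to1$. This proves (7.9), and with it the result for tables.

#### Step 4: Networks

Use the analogous tests. Rows and columns are replaced by the sets of edges at a vertex. Subtables are replaced by the edges between two disjoint sets of $a$ vertices. Items 1–4 hold as before, with vertex degrees in place of row sums. The constant and vertex effects are treated as in Step 3.

The remaining component $\theta^\circ$ lies in the space of edge vectors with all degrees zero. This is an irreducible representation of $\mathrm{Sym}(m)$, of dimension $m(m-3)/2$.

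For disjoint vertex sets $A,B$ of size $\lfloor m/2\rfloor$, let $P_{A,B}$ project onto the doubly centered tables supported on $A\times B$. Its range lies in that representation. By Schur's lemma, the average of $P_{A,B}\theta$ over $(A,B)$ equals $c_m\theta^\circ$. Taking traces gives
$$c_m=\frac{(\lfloor m/2\rfloor-1)^2}{m(m-3)/2}\to\frac12 .$$
Each restriction of $\theta$ to $A\times B$ satisfies items 1–3, uniformly in $(A,B)$. Apply (7.9) with the subgroup $\mathrm{Sym}(A)\times\mathrm{Sym}(B)$, and then apply (7.7). It follows that $\mathcal E(c\theta^\circ)\to1$ for bounded $c$. ∎

### 7.7 Proof of Theorem 5.5

Fix $d$. The action of $G_d$ preserves Hellinger distances from $P_{d,0}$, so the information matrix commutes with $G_d$. After an equivariant reparametrization, we may take it to be the identity. With $N$ observations, associate $\vartheta$ with the Gaussian mean $h=\sqrt N\vartheta$.

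The proof of Theorem 4.1 in KP provides tests of arbitrarily small asymptotic size that are consistent whenever $\|h\|\to\infty$. A subsequence argument then gives a radius $r_d$ with the following property. For all large $N$, some test has size at most $1/d$ and power at least $1-1/d$ on $\{\|h\|\ge r_d\}$. After enlarging $r_d$, the same is true in the Gaussian model.

On $\{\|h\|\le r_d\}$, the two experiments approach each other in Le Cam's distance. On finite sets this follows from local asymptotic normality (see Strasser, 1985). It extends to the ball because $\mathbb L_2$-differentiability gives asymptotic equicontinuity in Hellinger distance.

Combine these two facts. For all $N$ beyond some $N(d)\ge dr_d$, every test in either experiment has a counterpart in the other such that:

- the size increases by at most $2/d$;
- the power at corresponding parameters decreases by at most $1/d$;
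- the power is at least $1-1/d$ on $\{\|h\|\ge r_d\}$.

If the original test is invariant, averaging the counterpart over $G_d$ preserves these properties.

Take $N(d)$ increasing, and choose $p(n)\uparrow\infty$ with $N(p(n))\le n$ eventually. For $d(n)\to\infty$ with $d(n)\le p(n)$, counterparts transfer invariant detectability and $C$-unenhanceability in both directions. Alternatives outside the ball are covered by the third property. Inside the ball, rounding $Cn$ changes the local parameter by at most $r_{d(n)}/n\to0$. The two prices therefore coincide. ∎
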